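# Uniform estimation of asymptotic covariances for the volume fractions of infinitely many random closed sets

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Böhm, Heinrich, & Schmidt (2004) proved mean-square consistency of an estimator for the asymptotic covariance matrix of finitely many empirical volume fractions. We admit infinitely many sets and measure the error by the supremum over all entries. The dependence assumptions are their two integrability conditions, imposed uniformly over the sets. Let $W_n$ be convex windows, and let $V_n$ be the ball of lags, whose radius tends to infinity more slowly than the inradius of $W_n$. We show that their estimator is uniformly mean-square consistent for all nested families satisfying these conditions if and only if $|V_n|^3=O(|W_n|)$. For a non-negative definite block estimator the critical exponent is $5/2$ instead of $3$, and non-nested families are covered under a bracketing condition. For dilated windows and polynomial covariance tails we determine the minimax rate for $r\ge2$ nested sets, up to constants if $r\le |W_n|^{1/6}$ and up to a logarithm otherwise.

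Key words: Random closed set; grayscale image; covariance matrix; uniform consistency; bandwidth; minimax rate; dead leaves model

## 1 Preliminaries

We begin with notation and assumptions; for background, see Stoyan, Kendall, & Mecke (1995). Let $\Xi_k$, $k\in T$, be jointly stationary random closed sets (RACS) in $\mathbb R^d$, where $T$ is finite or countable. Write $\xi_k$ for the indicator function of $\Xi_k$, and put

$$p_k=\mathbb E\xi_k(o),\qquad c_{kl}(h)=\operatorname{Cov}(\xi_k(o),\xi_l(h)),\qquad \Sigma_{kl}=\int_{\mathbb R^d}c_{kl}(h)\,dh .$$

The family is called *nested* if it is totally ordered by almost sure inclusion.

Let $W_n$ be compact convex windows with volume $w_n$ and inradius $\rho_n$. Let $B_R$ be the ball of radius $R$ about the origin $o$, and put $V_n=B_{b_n}$ and $v_n=|V_n|$. Throughout, the bandwidths $b_n$ satisfy

$$b_n\to\infty,\qquad b_n/\rho_n\to0. \tag{1.1}$$

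We usually omit the index $n$, and we take $n$ so large that $1\le b\le\rho/2$ and $v\ge1$. Two ratios will recur:

$$\sigma=v/w^{1/2},\qquad \kappa=v/w^{1/3}.$$

By stationarity we may assume $B_\rho\subset W$. Then $(1-t)W+B_{t\rho}\subset W$ for $0\le t\le1$, so that

$$\gamma_W(h)=|W\cap(W+h)|\ge(1-\|h\|/\rho)^d\,w,\qquad \|h\|\le\rho. \tag{1.2}$$

Dependence is measured by

$$\Gamma_{kl}(x,y)=\int_{\mathbb R^d}\big|\operatorname{Cov}\big(\xi_k(o)\xi_l(x),\,\xi_k(z)\xi_l(z+y)\big)\big|\,dz,\qquad 
\beta(R)=\sup_{k,l}\int_{\|h\|>R}|c_{kl}(h)|\,dh .$$

For a constant $c<\infty$ we consider the following conditions.

**(A)** $\ v_n^{-2}\int_{V_n}\int_{V_n}\Gamma_{kl}(x,y)\,dx\,dy\le c$ for all $k,l,n$.

**(B)** $\ \beta(0)\le c$, and $\beta(R)\to0$ as $R\to\infty$.

For finite $T$ these are conditions (3.4) and (3.5) of Böhm, Heinrich, & Schmidt (2004). Occasionally we use the pointwise form of (A):

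**(A′)** $\ \Gamma_{kl}(x,y)\le c$ for all $k,l,x,y$.

For a random variable $Y$ let $Y^\circ=Y-\mathbb EY$ and $\|Y\|_2=(\mathbb EY^2)^{1/2}$. For a random array indexed by $T$ or $T\times T$ let $\|Y\|_*=\|\sup|Y|\|_2$, the supremum running over all entries. If $Y_1,\dots,Y_N$ have means bounded in modulus by $\mu$ and standard deviations bounded by $\sigma_0$, then

$$\big\|\max_i|Y_i|\big\|_2\le\mu+\sigma_0\sqrt N. \tag{1.3}$$

Unless stated otherwise, constants $C$ depend only on $d$ and $c$.

## 2 Motivation from grayscale images

A grayscale image can be modelled by a stationary upper semicontinuous random field. Its threshold sets form a nested family, and by left continuity it is enough to consider rational thresholds. The empirical volume fractions $\hat p_k=|\Xi_k\cap W|/w$ form the cumulative histogram of the image, and $\Sigma$ is the asymptotic covariance matrix of this histogram. Thresholds are often selected after the image has been seen, so an estimator of $\Sigma$ should be accurate for all of them at once.

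With $\hat C_{kl}(h)=\gamma_W(h)^{-1}\int_{W\cap(W-h)}\xi_k(x)\xi_l(x+h)\,dx$, the estimator of Böhm, Heinrich, & Schmidt (2004) and its deterministic counterpart are

$$\hat\Sigma_{kl}=\frac1w\int_V\gamma_W(h)\big(\hat C_{kl}(h)-\hat p_k\hat p_l\big)\,dh,\qquad 
\bar\Sigma_{kl}=\frac1w\int_V\gamma_W(h)\,c_{kl}(h)\,dh .$$

By (1.2),

$$\sup_{k,l}|\bar\Sigma_{kl}-\Sigma_{kl}|\le\beta(R)+cdR/\rho,\qquad R\le b, \tag{2.1}$$

so this deterministic error tends to zero under (B). Theorem 3.1 of their paper gives mean-square consistency for a fixed number $r$ of sets when $b=o(\sqrt\rho)$. Its proof yields

$$\|\hat\Sigma-\bar\Sigma\|_*\le Cr\sigma \tag{2.2}$$

(see also (3.3) below), which is useless for large $r$.

Fields with a fixed number of components are also the subject of Pantle, Schmidt, & Spodarev (2010) and, under $\varphi$-mixing, of Prause & Steland (2018). Bulinski, Spodarev, & Timmermann (2012) studentize excursion volumes at finitely many levels. For high-dimensional time series, Zhang & Wu (2017) bound the maximal error of a block estimator. They assume a representation by independent innovations with decaying functional dependence measures, and their bounds grow with the dimension.

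We obtain bounds that do not involve the number of sets and require only (A) and (B). For nested sets, the routine argument of interpolating monotonically between finitely many levels works if $v^4=o(w)$; see (3.6). It turns out that the correct exponent for $\hat\Sigma$ is $3$, and that it drops to $5/2$ for a block estimator. For dilates of a fixed window, the critical bandwidths are thus of order $\rho^{1/3}$ and $\rho^{2/5}$. Section 3 contains these results and the upper bounds, and Section 4 the counterexamples. Section 5 treats arbitrary estimators, and Section 6 the Boolean model.

## 3 Uniformly consistent estimation of the covariance matrix

**Theorem 3.1** *Let the windows and bandwidths satisfy (1.1).*

*(i) Suppose that $\kappa_n\le K$ for all $n$. Then every nested family with (A) and (B) satisfies*

$$\|\hat\Sigma_n-\bar\Sigma_n\|_*\le C\kappa_n\log(2+1/\kappa_n), \tag{3.1}$$

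*where $C$ depends only on $d,c,K$. Under (A′), the supremum on the left may also be extended over all bandwidths in $[0,b_n]$.*

*(ii) If $v_n^3=O(w_n)$, then $\|\hat\Sigma_n-\Sigma\|_*\to0$ for every nested family with (A) and (B).*

*(iii) If $v_n^3/w_n$ is unbounded, there is a nested family with (A′) and (B) for which*
$$\limsup_{n\to\infty}\mathbb E\sup_{k,l}|\hat\Sigma_{n,kl}-\Sigma_{kl}|=\infty .$$

The second estimator is a spatial version of the subseries estimator of Carlstein (1986). Divide $\mathbb R^d$ into a grid of cubes $Q$ of diameter $b$ and put

$$\tilde\Sigma_{kl}=\frac1w\sum_Q\big(|\Xi_k\cap Q\cap W|-\hat p_k|Q\cap W|\big)\big(|\Xi_l\cap Q\cap W|-\hat p_l|Q\cap W|\big).$$

This matrix is non-negative definite. To cover non-nested families we use brackets, as in van der Vaart & Wellner (1996). An $\varepsilon$-bracket is a set $[s,t]=\{k:\Xi_s\subset\Xi_k\subset\Xi_t\text{ a.s.}\}$ with $s,t\in T$ and $p_t-p_s\le\varepsilon$. Let $N(\varepsilon)$ be the least number such that each finite subset of $T$ is covered by that many $\varepsilon$-brackets. Then $N(\varepsilon)\le\#T$, and $N(\varepsilon)\le1+1/\varepsilon$ for nested families.

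**Theorem 3.2** *Let the windows and bandwidths satisfy (1.1).*

*(i) If a family satisfies (A), (B) and*

$$\frac{v_n^2}{w_n}\,N\big(\varepsilon/\sqrt{v_n}\big)\to0\quad\text{for each }\varepsilon>0, \tag{3.2}$$

*then $\|\tilde\Sigma_n-\Sigma\|_*\to0$. In particular, $v_n^2=o(w_n)$ suffices for finite families, and $v_n^{5/2}=o(w_n)$ suffices for nested families.*

*(ii) If $v_n^{5/2}/w_n$ is unbounded, there is a nested family with (A′) and (B) for which $\limsup_n\mathbb E\sup_{k,l}|\tilde\Sigma_{n,kl}-\Sigma_{kl}|=\infty$.*

The two negative assertions are proved in Section 4. For the positive ones it suffices, by monotone convergence, to find bounds that are uniform over finite subfamilies.

Let $E\subset\mathbb R^d\times\mathbb R^d$ be a symmetric Borel set whose lags $y-x$, $(x,y)\in E$, lie in a set $A\subset V$. Define

$$F^E_{kl}=\frac1w\iint_{E\cap W^2}\xi_k(x)\xi_l(y)\,dx\,dy,\qquad 
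L^E_k=\frac1w\iint_{E\cap W^2}(\xi_k(x)-p_k)\,dx\,dy .$$

Let $G^E_{kl}$ be defined like $F^E_{kl}$ with both indicators centred, and put $\Delta_k=\hat p_k-p_k$. We have $0\le F^E_{kl}\le|A|$. Fubini's theorem and stationarity give

$$\operatorname{Var}F^E_{kl}\le\frac1w\int_A\int_A\Gamma_{kl}\le c\sigma^2,\qquad 
\operatorname{Var}L^E_k\le\frac{c|A|^2}{w},\qquad \operatorname{Var}\Delta_k\le\frac cw. \tag{3.3}$$

Under (A′) the first variance is at most $c|A|^2/w$. Furthermore,

$$(F^E_{kl})^\circ=(G^E_{kl})^\circ+p_lL^E_k+p_kL^E_l, \tag{3.4}$$

so $G^E_{kl}$ has standard deviation at most $C\sigma$.

Part (a) of the next lemma is a classical cube-root bound; compare LeVeque (1965). Part (b) shows that a second parameter costs only a logarithm. It uses the dyadic strips familiar from the Rademacher–Menshov inequality and from range searching (Bentley (1979)).

**Lemma 3.1** *(a) If $0\le Y_1\le\dots\le Y_N\le M$ and $\operatorname{Var}Y_i\le\sigma_0^2$, then $\|\max_i|Y_i^\circ|\|_2\le3(\sigma_0^2M)^{1/3}$.*

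*(b) Let $F$ be the distribution function of a random measure on $\{1,\dots,N\}^2$ with total mass at most $M$, and let $\operatorname{Var}F(i,j)\le\sigma_0^2$ for all $i,j$. Then, for each integer $J\ge1$,*

$$\big\|\max_{i,j}|F^\circ(i,j)|\big\|_2\le\sigma_0N2^{-J/2}+13J(\sigma_0^2M)^{1/3}.$$

**Proof** (a) We may assume $0<\sigma_0\le M$, the other cases being trivial. Put $a=(\sigma_0^2M)^{1/3}\le M$. Split the indices into at most $2M/a$ consecutive groups, in each of which $\mathbb EY_i$ varies by at most $a$. By monotonicity, $\max|Y_i^\circ|$ exceeds the maximum over the first and last members of the groups by at most $a$. Now (1.3) gives the bound $a+2\sigma_0\sqrt{M/a}=3a$.

(b) The interval $\{1,\dots,i\}$ is the disjoint union of $\{1,\dots,i'\}$, where $i'\ge0$ is a multiple of $2^J$, and at most one dyadic interval of each length $2^m$, $0\le m<J$. By (1.3), the values $F^\circ(i',j)$ contribute at most $\sigma_0N2^{-J/2}$.

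Fix $m$ and cut the square into vertical dyadic strips of width $2^m$. List the rows of the first strip from bottom to top, then those of the second strip, and so on. The cumulative masses along this list are non-decreasing. Each has the form $F(i_0,N)+F(i_1,j)-F(i_0,j)$, and hence standard deviation at most $3\sigma_0$. The mass of the first $j$ rows of a strip is a difference of two cumulative masses. By (a), the strips of width $2^m$ therefore contribute at most $6(9\sigma_0^2M)^{1/3}$. Summing over $m$ completes the proof. $\square$

For a nested family, (a) and (3.3) give

$$\|L^E\|_*\le C|A|w^{-1/3},\qquad \|\Delta\|_*\le Cw^{-1/3}. \tag{3.5}$$

Moreover, the restriction of $F^E$ to any finite product $S\times S$ is a distribution function as in (b).

We also record the routine interpolation. Given $\tau>0$, split a finite nested family into at most $1+v/\tau$ consecutive groups in which $p_k$ varies by at most $\tau/v$. Let $S$ consist of their first and last members. Since $F^E_{kl}$ is monotone in each index and $|\mathbb EF^E_{kl}-\mathbb EF^E_{k'l}|\le v|p_k-p_{k'}|$, we obtain

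$$\max|(F^E)^\circ|\le\max_{S\times S}|(F^E)^\circ|+2\tau,\qquad \#S\le2(1+v/\tau). \tag{3.6}$$

Together with (1.3), this leads to the condition $v^4=o(w)$. The next three lemmas reduce the number of levels needed from about $v$ to about $\sqrt v$ when $E$ is built from cubes.

Fix a grid of congruent half-open cubes $Q$ of diameter at most $b$, and consider the Euclidean vectors

$$Z_k=\big(w^{-1/2}|\Xi_k\cap Q\cap W|\big)_Q,\qquad e=\big(w^{-1/2}|Q\cap W|\big)_Q,\qquad X_k=Z_k-p_ke .$$

Then $\|e\|^2\le v$ and $\mathbb E\|X_k\|^2\le c$. For $D=\bigcup_Q Q\times Q$ we have $\langle Z_k,Z_l\rangle=F^D_{kl}$ and $\langle X_k,X_l\rangle=G^D_{kl}$. Hence

$$\|X_k\|^2,\quad\|X_k-X_l\|^2,\quad\|Z_k-Z_l\|^2\quad\text{have standard deviations at most }C\sigma. \tag{3.7}$$

If $k\in[s,t]$, then $0\le Z_k-Z_s\le Z_t-Z_s$ in every coordinate. Therefore

$$\begin{aligned}\|X_k-X_s\|&\le\|Z_t-Z_s\|+\sqrt v\,(p_t-p_s),\\ 
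\mathbb E\|Z_t-Z_s\|^2&\le\mathbb E\|X_t-X_s\|^2+v(p_t-p_s)^2.\end{aligned} \tag{3.8}$$

We call a set $E$ as above a *block set of degree $\Lambda$* if it is a union of products $Q\times Q'$ in which each cube has at most $\Lambda$ partners.

**Lemma 3.2** *Let $E$ be a block set of degree $\Lambda$. Let $T'$ and $S$ be finite subsets of $T$, and let $\pi:T'\to S$ satisfy*

$$\Big\|\max_{k\in T'}\|X_k-X_{\pi k}\|^2\Big\|_2\le\eta^2. \tag{3.9}$$

*Then, under (A) and (B),*

$$\Big\|\max_{T'\times T'}|(G^E)^\circ|\Big\|_2\le\Big\|\max_{S\times S}|(G^E)^\circ|\Big\|_2+C\Lambda\eta\big(1+\eta^2+\sigma\sqrt{\#S}\big)^{1/2}.$$

**Proof** Put $Y=\max_{T'}\|X_k-X_{\pi k}\|$ and $Y'=\max_{T'\cup S}\|X_k\|$. By (1.3) and (3.7), $\|Y'^2\|_2\le C(1+\eta^2+\sigma\sqrt{\#S})$. The quantity $G^E_{kl}$ is a bilinear form in $X_k$ and $X_l$. Its matrix is symmetric, has entries in $\{0,1\}$ and has row sums at most $\Lambda$, so its operator norm is at most $\Lambda$. Thus $|G^E_{kl}-G^E_{\pi k,\pi l}|\le2\Lambda YY'$. Finally, $\|YY'\|_2^2\le\|Y^2\|_2\|Y'^2\|_2$, and centring at most doubles the bound. $\square$

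Define the modulus

$$\omega(\varepsilon)=\inf_{R\ge0}\big(\varepsilon|B_R|+4\beta(R)\big).$$

Under (B), $\omega\le4c$ and $\omega(\varepsilon)\to0$ as $\varepsilon\to0$. If $\mathbb P(\xi_k(o)\ne\xi_l(o))\le\varepsilon$, the covariance function of $\xi_k-\xi_l$ is bounded by $\varepsilon$, and its absolute integral outside $B_R$ is at most $4\beta(R)$. In that case $\mathbb E\|X_k-X_l\|^2\le\omega(\varepsilon)$.

**Lemma 3.3** *Assume (A), (B) and (3.2). If $E_n$ are block sets of bounded degree, then $\|(G^{E_n})^\circ\|_*\to0$. Moreover, $\|v\sup_k\Delta_k^2\|_2\to0$.*

**Proof** Fix $\varepsilon\in(0,1)$ and a finite $T'\subset T$. Cover $T'$ by at most $N_1=N(\varepsilon/\sqrt v)$ non-empty brackets $[s_i,t_i]$ with $p_{t_i}-p_{s_i}\le\varepsilon/\sqrt v$. Cover the $s_i$ in turn by at most $N(\varepsilon)$ $\varepsilon$-brackets, and let $S$ be the set of lower ends of the latter. Let $s_i'\in S$ be the lower end of a bracket containing $s_i$. For $k\in T'$ choose $i$ with $k\in[s_i,t_i]$ and put $\pi k=s_i'$. By (3.8),

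$$\|X_k-X_{\pi k}\|\le\|Z_{t_i}-Z_{s_i}\|+\varepsilon+\|X_{s_i}-X_{s_i'}\|.$$

The squares of the two random terms have means at most $\omega(\varepsilon)+\varepsilon^2$. By (1.3) and (3.7), condition (3.9) holds with

$$\eta^2=C\big(\varepsilon^2+\omega(\varepsilon)+\sigma\sqrt{N_1}\big).$$

The maximum over $S\times S$ in Lemma 3.2 has norm at most $C\sigma N(\varepsilon)$. These bounds do not depend on $T'$. Condition (3.2) implies $N(\varepsilon)<\infty$, $\sigma\to0$ and $\sigma\sqrt{N_1}\to0$. Letting $n\to\infty$ and then $\varepsilon\to0$ proves the first assertion.

Next, $|\Delta_k|\le\varepsilon/\sqrt v+\max_i\max(|\Delta_{s_i}|,|\Delta_{t_i}|)$ for $k\in T'$, and $\mathbb E\Delta_s^4\le\mathbb E\Delta_s^2\le c/w$ for every $s$. Hence $v^2\,\mathbb E\sup_k\Delta_k^4\le8\varepsilon^4+16c\sigma^2N_1$, which proves the second assertion. $\square$

**Proof of Theorem 3.2 (i)** We have $\tilde\Sigma_{kl}=\langle X_k-\Delta_ke,\,X_l-\Delta_le\rangle$, and so

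$$|\tilde\Sigma_{kl}-G^D_{kl}|\le2\sqrt v\,\sup_s|\Delta_s|\,\sup_s\|X_s\|+v\sup_s\Delta_s^2 .$$

Lemma 3.3 gives $\|(G^D)^\circ\|_*\to0$. In particular, $\sup_s\|X_s\|^2$ is bounded in $L^2$. By the Cauchy–Schwarz inequality and the second assertion of that lemma, $\|\tilde\Sigma-G^D\|_*\to0$.

It remains to consider $\mathbb EG^D_{kl}=\int\varphi(h)c_{kl}(h)\,dh$, where $\varphi=w^{-1}\sum_Q\gamma_{Q\cap W}$. Every cube meeting $(1-b/\rho)W$ lies in $W$, whence

$$(1-b/\rho)^d\big(1-\sqrt d\,\|h\|/b\big)_+^d\le\varphi(h)\le1. \tag{3.10}$$

By (1.1) and (B), $\mathbb EG^D_{kl}\to\Sigma_{kl}$ uniformly in $k,l$. $\square$

For Theorem 3.1 we need a quantitative grid of levels that does not involve $\omega$. In the rest of this section $C$ may also depend on $K$.

**Lemma 3.4** *Consider a finite nested family with (A) and (B). Let $\kappa\le K$ and $v^{-1/12}\le\tau\le1$. Then there are $S\subset T$ and $\pi:T\to S$ such that $\#S\le C\sqrt v\,\tau^{-2}$, $\sigma\sqrt{\#S}\le C\tau^2$, and (3.9) holds with $\eta=C\tau$.*

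**Proof** Order $T$ by inclusion and split it into at most $1+\sqrt v$ runs in which $p_k$ varies by at most $v^{-1/2}$. For $s\le t$ in one run put

$$f(s,t)=\mathbb E\|Z_t-Z_s\|^2+v(p_t-p_s)^2.$$

By (3.8), $f\le4c+2$. The increments of $Z$ have non-negative coordinates, so $f(s,t)\ge f(s,k)+f(k,t)$ for $s\le k\le t$.

Let $s_1$ be the first index of the run, and let $s_{i+1}$ be the first later index $k$ of the run with $f(s_i,k)>\tau^2$. By superadditivity, this selects at most $1+(4c+2)\tau^{-2}$ indices. They cut the run into groups $\{s_i,\dots,t_i\}$ with $f(s_i,t_i)\le\tau^2$. Let $S$ contain the selected indices of all runs, and let $\pi$ map each group to its first member. By (3.8), (3.7) and (1.3), the left-hand side of (3.9) is at most $2\tau^2+C\sigma\sqrt{\#S}$. Since $\sigma=\kappa^{3/2}v^{-1/2}$, we have $\sigma\sqrt{\#S}\le Cv^{-1/4}/\tau\le C\tau^2$. $\square$

**Proof of Theorem 3.1 (i)** We may assume that $T$ is finite. We use a decomposition of Whitney type. Take successively refining dyadic grids $\mathcal Q_j$, $j\ge0$, of cubes of diameter $2^{-j}b$. For $a\in[0,b]$ let $a_j$ be $a$ rounded down to a multiple of $2^{-j}b$. Let $D_j$ be the union of all products $Q\times Q'$, $Q,Q'\in\mathcal Q_j$, that are contained in $\{\|x-y\|\le a_j\}$.

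The sets $D_j$ increase with $j$, and $D_j$ contains $\{\|x-y\|\le a-3\cdot2^{-j}b\}$. Put $D_{-1}=\emptyset$. The layers $E_j=D_j\setminus D_{j-1}$ then partition $\{\|x-y\|\le a\}$ up to a null set. Each $E_j$ is a block set of degree $C2^{jd}$, and its lags lie in a shell of volume at most $C2^{-j}v$. As $a$ varies, $E_j$ takes at most $2^j+1$ different values, since it is determined by $a_j$.

Fix $a$ and $j$, and put $\tau=2^{-j(d+1)}\min(\kappa,1)$. We claim that there is a set $S$ with $\#S\le C\sqrt v\,\tau^{-7}$ and

$$\|(F^{E_j})^\circ\|_*\le\Big\|\max_{S\times S}|(F^{E_j})^\circ|\Big\|_2+C2^{-j}\kappa. \tag{3.11}$$

If $\tau<v^{-1/12}$, this follows from (3.6), because $\sqrt v<\tau^{-6}$. Otherwise, Lemmas 3.4 and 3.2, applied with the grid $\mathcal Q_j$, give the corresponding inequality for $G^{E_j}$ with error $C2^{jd}\tau\le C2^{-j}\kappa$. By (3.4) and (3.5), passing between $G^{E_j}$ and $F^{E_j}$ costs at most $C2^{-j}\kappa$. This proves (3.11).

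Now apply Lemma 3.1 (b) on $S\times S$ with

$$M=C2^{-j}v,\qquad J=\lceil16\log_2(2/\tau)\rceil,\qquad \sigma_0=C\theta_j\sigma,$$

where $\theta_j=1$ under (A) and $\theta_j=2^{-j}$ under (A′). We have $\sigma_0(\#S)2^{-J/2}\le C\kappa^{3/2}\tau\le C\tau$ and $\sigma^2v=\kappa^3$. It follows that

$$\|(F^{E_j})^\circ\|_*\le C\,\theta_j^{2/3}\,2^{-j/3}\,\kappa\,\big(j+\log(2+1/\kappa)\big). \tag{3.12}$$

For the estimator with bandwidth $a$,

$$|\hat\Sigma_{kl}-\bar\Sigma_{kl}|\le\sum_{j\ge0}|(F^{E_j}_{kl})^\circ|+2v\sup_s|\Delta_s| .$$

Taking $a=b$, summing (3.12) and using (3.5) gives (3.1). Under (A′), the right-hand side of (3.12) contains the factor $2^{-j}$. Maximizing over the possible layers $E_j$ multiplies it by at most $(2^j+1)^{1/2}$, so the series still converges. This proves the assertion about all bandwidths. $\square$

**Proof of Theorem 3.1 (ii)** Let $G$ and $L$ belong to $E=\{\|x-y\|\le b\}$, and put $v'=w^{-1}\int_V\gamma_W$. Then $\mathbb EG=\bar\Sigma$ and

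$$\hat\Sigma_{kl}=G_{kl}+p_l(L_k-v'\Delta_k)+p_k(L_l-v'\Delta_l)-v'\Delta_k\Delta_l. \tag{3.13}$$

Since $\kappa$ is bounded and $v\to\infty$, we have $v^{5/2}=o(w)$, so (3.2) holds. By Lemma 3.3 the last term of (3.13) tends to zero in $\|\cdot\|_*$. Next,

$$L_k-v'\Delta_k=(v-v')\Delta_k-\frac1w\int_W\big(v-|W\cap(V+x)|\big)(\xi_k(x)-p_k)\,dx .$$

Lemma 3.1 (a) applies to each term on the right with $\sigma_0=C\sigma$ and $M=v-v'\le dvb/\rho$. Hence $\|L-v'\Delta\|_*\le C\kappa(b/\rho)^{1/3}\to0$.

Finally, $G^\circ=\sum_j(G^{E_j})^\circ$, where the layers are those for $a=b$. For each fixed $j$, Lemma 3.3 gives $\|(G^{E_j})^\circ\|_*\to0$. By (3.12), (3.4) and (3.5), these norms are at most $C(j+1)2^{-j/3}$ for all $n$. Dominated convergence yields $\|G^\circ\|_*\to0$, and (2.1) completes the proof. $\square$

**Remarks**

1. Under (A′), (B) and $\kappa_n\to0$, Theorem 3.1 (i) and (2.1) give uniform mean-square consistency for nested families with any data-dependent bandwidth $\hat b_n\le b_n$ that tends to infinity in probability.

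2. The exponents $3$ and $5/2$ belong to the two estimators considered. The range $v^2=o(w)$, which includes $b=o(\sqrt\rho)$, can be retained by giving up resolution in the gray levels. Consider a nested family with (A), (B) and $T=\mathbb N$. Choose $r_n\to\infty$ with $r_n\sigma_n\to0$, and let $\hat\pi k$ be the first index $j\le r_n$ minimizing $|\hat p_j-\hat p_k|$. By (3.5),
$$\sup_k|p_{\hat\pi k}-p_k|\le\sup_k\min_{j\le r_n}|p_j-p_k|+4\sup_k|\Delta_k|\to0$$
in probability. Moreover, $|\Sigma_{kl}-\Sigma_{k'l}|\le\omega(|p_k-p_{k'}|)$. Together with (2.1) and (2.2), this shows that $(\hat\Sigma_{\hat\pi k,\hat\pi l})_{k,l}$ converges to $\Sigma$ in $\|\cdot\|_*$. Section 5 shows that no such device removes the loss in the rate of convergence.

## 4 Sharpness of the bandwidth conditions

In our examples the dependence at a few gray levels is exceptional. The exceptional levels are random and vary only over distances comparable to the window. Each individual pair of levels is rarely affected, which keeps $\Gamma_{kl}$ bounded, but the supremum over all levels detects the exception.

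We use the dead leaves mosaic of Matheron (1968). Given a convex body $K$, take a unit-rate Poisson process on $\mathbb R^d\times(0,\infty)$. Assign to $x$ the point $(y,u)$ with least $u$ among those with $x\in y+K$, and call $g(x)=y$ the germ of $x$. Points with the same germ form a cell, and cells carry independent marks. The marked mosaic on a set $A$ depends only on the leaves $y+K$ that hit $A$. The first of these leaves covers a compact set $A$ with probability

$$|\{y:A\subset y+K\}|\,/\,|A-K|. \tag{4.1}$$

For $K=B_{t/2}$, the points $o$ and $h$ share a cell with probability $q_t(h)=q(h/t)$. Here $q$ is continuous, positive for $\|h\|<1$ and zero elsewhere. Put $\bar q=\int q$. In this section $C$ depends only on $d$.

Let $\zeta_k$, $k\in T$, be jointly stationary measurable fields whose joint law is invariant under a simultaneous change of sign. Suppose that $|\zeta_k|\le a_k$, where the intervals $[p_k-a_k,p_k+a_k]\subset[0,1]$ do not overlap. Take an independent mosaic with $K=B_{1/2}$ and marks $U(x)$ uniform on $[0,1]$, and put

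$$\Xi_k=\text{closure of }\{x:U(x)\le p_k+\zeta_k(g(x))\}. \tag{4.2}$$

These RACS are nested and have volume fractions $p_k$, since the closure adds only boundary points of leaves. Let $c^\zeta_{kl}$ and $\Gamma^\zeta_{kl}$ be defined with $\zeta$ in place of $\xi$.

**Lemma 4.1** *There is a probability density $\psi$ on $B_1$ such that $c_{kl}(h)=(c^\zeta_{kl}*\psi)(h)$ for $\|h\|>1$. Furthermore,*

$$\Big|\Sigma_{kl}-\bar q\,(\min(p_k,p_l)-p_kp_l)-\int c^\zeta_{kl}\Big|\le Ca_ka_l, \tag{4.3}$$

$$\sup\Gamma_{kl}\le C+4\max_{i,j\in\{k,l\}}\int|c^\zeta_{ij}|+\sup\Gamma^\zeta_{kl}. \tag{4.4}$$

**Proof** Condition on $\zeta$ and the unmarked mosaic. If $o$ and $h$ lie in different cells, the mean of $\xi_k(o)\xi_l(h)$ is $(p_k+\zeta_k(g(o)))(p_l+\zeta_l(g(h)))$. Otherwise it is $p_i+\zeta_i(g(o))$, where $i\in\{k,l\}$ has the smaller volume fraction. Hence

$$c_{kl}(h)=q(h)(\min(p_k,p_l)-p_kp_l)+\mathbb E\big[\mathbb 1\{g(h)\ne g(o)\}\,c^\zeta_{kl}(g(h)-g(o))\big]. \tag{4.5}$$

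For $\|h\|>1$, the vectors $g(o)$ and $g(h)-h$ are independent and uniform on $B_{1/2}$. This gives the first assertion, and (4.3) follows because $|c^\zeta_{kl}|\le a_ka_l$.

For (4.4), condition on $\zeta$ only. The conditional covariance of $\xi_k(o)\xi_l(x)$ and $\xi_k(z)\xi_l(z+y)$ vanishes unless $z$ or $z+y$ is within distance $1$ of $o$ or $x$. This accounts for the term $C$. The conditional mean of each product is a constant plus integrals of $\zeta_k$, $\zeta_l$ and $\zeta_k\otimes\zeta_l$ against deterministic measures of mass at most one. For the second product these measures are translated with $z$. Third moments of $\zeta$ vanish by symmetry. Integrating the remaining covariances over $z$ gives the other two terms. $\square$

We now specify the fields $\zeta_k$. Fix an integer $m\ge1$ and numbers $a>0$, $t\le b$ and $R\ge1$. Let $\nu,\nu'$ be symmetric signed measures on $B_{Rb}$ with

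$$\|\nu\|_{TV}+\|\nu'\|_{TV}\le R,\qquad \|\nu*\nu+\nu'*\nu'\|_{TV}\le2 .$$

Take a *fine* mosaic with $K=B_{t/2}$ whose cells each carry $3m$ independent fair signs. This yields fields $\epsilon_i,\epsilon_i',\epsilon_i''$, $1\le i\le m$. Take an independent *coarse* mosaic with $K=4W$ and marks $\vartheta(x)$ uniform on $\Theta=\{1,\dots,m\}^2\times\{-1,1\}$. On each fine cell whose germ $y$ has $\vartheta(y)=(i,j,\iota)$, replace $\epsilon_j'$ by $\iota\epsilon_i$. Then put

$$\zeta_i=a\epsilon_i,\qquad \zeta_{m+i}=a(\nu*\epsilon_i'+\nu'*\epsilon_i''),\qquad 1\le i\le m. \tag{4.6}$$

These fields are bounded by $aR$, so their $2m$ intervals fit into any subinterval of $[0,1]$ of length $4maR$. Let $\mathbb P$ be the law of this model. For $\vartheta\in\Theta$, let $\mathbb P_\vartheta$ be the law of the *frozen* model, in which the coarse mark equals $\vartheta$ everywhere.

**Lemma 4.2** *(a) Under $\mathbb P$ we have $c^\zeta_{ii}=a^2q_t$ and $c^\zeta_{m+i,m+i}=a^2(\nu*\nu+\nu'*\nu')*q_t$ for $i\le m$, and all cross-covariances of $\zeta$ vanish. Under $\mathbb P_{(i,j,\iota)}$ the only change is that $c^\zeta_{i,m+j}=c^\zeta_{m+j,i}=\iota a^2\,\nu*q_t$.*

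*(b) Under each of these laws, $\sup\Gamma^\zeta_{kl}\le CR^{d+4}a^4(v+w/m^2)$.*

*(c) If $3Rb\le\rho$, then every non-negative statistic $Y$ of the sets (4.2) observed in $W$ satisfies $\mathbb EY\ge8^{-d}\min_\vartheta\mathbb E_\vartheta Y$.*

**Proof** Given the coarse marks and the unmarked fine mosaic, all signs are independent and fair, except for one coupled pair in each cell. Under $\mathbb P$ the sign $\iota$ of the coupling is symmetric. This gives (a).

For (b), condition on the field $\vartheta(\cdot)$. Then $\zeta$ has dependence range at most $3Rb$, so the conditional covariances contribute at most $C(aR)^4(Rb)^d$. In a frozen model there is nothing to add. Under $\mathbb P$, the conditional mean of $\zeta_k(o)\zeta_l(x)$ is non-random unless $\{k,l\}=\{i,m+j\}$ for some $i,j\le m$. In that case let $\phi(y)=\iota$ if $\vartheta(y)=(i,j,\iota)$, and $\phi(y)=0$ otherwise. The conditional mean is $a^2$ times the integral of $\phi$ against a deterministic signed measure of total variation at most $R$. By (4.1), the covariance function of $\phi$ lies between $0$ and $m^{-2}\gamma_{4W}/|4W|$, so its integral is at most $4^dw/m^2$. The conditional means therefore contribute at most $4^dR^2a^4w/m^2$.

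For (c), notice that the observation depends on $\vartheta(\cdot)$ only within $W+B_{3Rb}\subset2W$. We use (4.1) and the inequality $|W-W|\le\binom{2d}{d}w$ of Rogers & Shephard (1957). They show that $2W$ lies in one coarse cell with probability at least $|2W|/|4(W-W)|\ge8^{-d}$. Given this event and the mark $\vartheta$ of that cell, the observation has the same law as under $\mathbb P_\vartheta$. $\square$

The difference between the two estimators comes from the discontinuity of $\mathbb 1_V$. The next lemma expresses the classical unboundedness of Lebesgue constants in the form we need.

**Lemma 4.3** *For every $H\ge1$ there are compactly supported symmetric finite signed measures $\nu,\nu'$ and a number $\theta\in(0,1)$ such that*

$$\|\nu*\nu+\nu'*\nu'\|_{TV}\le2,\qquad \int_{B_1}\nu*q_\theta\ge H^2\,\bar q\,\theta^d .$$

**Proof** There is an even real function $f\in C_c^\infty$ whose Fourier transform satisfies $|\hat f|\le1/2$ and for which $\int_{B_1}f>H^2$. Otherwise $|\int_{B_1}f|$ would be bounded by a multiple of $\sup|\hat f|$ for all even real test functions, and hence for all test functions. By the Riesz representation theorem, $\mathbb 1_{B_1}$ would then agree almost everywhere with the Fourier transform of a finite measure. This is impossible, since such a transform is continuous.

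Let $f_1$ be the even real Schwartz function with $\hat f_1=(1-\hat f^2)^{1/2}-1$. Then $f*f+(\delta_o+f_1)*(\delta_o+f_1)=\delta_o$. Take $\nu=f\,dx$ and $\nu'=\delta_o+f_1\mathbb 1_{B_R}\,dx$ with $R$ large. Since $q_\theta/(\bar q\theta^d)$ is an approximate identity, the second inequality holds for small $\theta$. $\square$

**Proof of Theorem 3.1 (iii)** We construct stages $H=1,2,\dots$. Take $\nu,\nu',\theta$ from Lemma 4.3, and let $R\ge1$ bound both the radii of their supports and the sum of their total variations. For an index $n$ to be chosen, dilate both measures by $b=b_n$ and use (4.6) with

$$t=\theta b,\qquad a^2=\frac1{H\bar q\,t^d},\qquad m=\Big\lfloor\frac{2^{-H}}{4aR}\Big\rfloor .$$

Place the $2m$ intervals in $[2^{-H},2^{1-H}]$. By Lemma 4.2 (a),

$$\int|c^\zeta_{kk}|\le\frac2H,\qquad\text{whereas}\qquad\Big|\int_Vc^\zeta_{i,m+j}\Big|\ge H\quad\text{under }\mathbb P_{(i,j,\iota)}. \tag{4.7}$$

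For fixed $H$ and large $n$, both $a^{-2}$ and $m^2$ are of order $v$. Thus $\sup\Gamma^\zeta\le C_H(1/v+w/v^3)$, where $C_H$ does not depend on $n$. By hypothesis there are arbitrarily large $n$ for which this bound is at most $1$ and $3Rb\le\rho$.

Under $\mathbb P_\vartheta$ with $\vartheta=(i,j,\iota)$, and for $(k,l)=(i,m+j)$,

$$\mathbb E_\vartheta\hat\Sigma_{kl}=\frac1w\int_V\gamma_Wc_{kl}-v'\operatorname{Cov}(\hat p_k,\hat p_l).$$

The last term is at most $Cv/w\le C$ in modulus, since the autocovariances have bounded absolute integrals. By Lemma 4.1 and (1.2), the first term differs from $\int_Vc^\zeta_{kl}$ by at most $C+C_H(b/\rho+1/b)$. These three errors come from the lags in $B_1$, from the factor $\gamma_W/w$, and from the convolution with $\psi$. The convolution affects only a shell of volume $Cb^{d-1}$, on which $|c^\zeta_{kl}|\le C_H/v$. We can therefore choose $n=n_H>n_{H-1}$ so that, in addition, $|\mathbb E_\vartheta\hat\Sigma_{kl}|\ge H-C$ for all $\vartheta$.

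Now take the stages independent, each with its law $\mathbb P$, and apply (4.2) to all their fields together. If $k$ and $l$ belong to different stages, then $c^\zeta_{kl}=0$ and

$$\Gamma^\zeta_{kl}(x,y)=\int|c^\zeta_{kk}(z)\,c^\zeta_{ll}(z+y-x)|\,dz\le2 .$$

Hence (4.4) gives (A′). Covariances between different stages vanish outside $B_1$. Those within stage $H$ vanish outside a common bounded set, and their absolute integrals outside $B_1$ are at most $2/H$. This gives (B), and in particular $\sup|\Sigma_{kl}|\le C$. Lemma 4.2 (c), applied to stage $H$, yields

$$\mathbb E\sup_{k,l}|\hat\Sigma_{n_H,kl}-\Sigma_{kl}|\ge8^{-d}(H-C)\to\infty. \qquad\square$$

**Proof of Theorem 3.2 (ii)** At stage $H$ use the same two mosaics with

$$t=b,\qquad a^2=H/v,\qquad m=\lfloor2^{-H}/(2a)\rfloor .$$

For $i\le m$, let $\zeta_i=a\epsilon_i$ on fine cells whose germ has a coarse mark with first coordinate $i$, and let $\zeta_i=0$ elsewhere. Under $\mathbb P$ we have $c^\zeta_{ii}=a^2q_b/m$, and the cross-covariances vanish.

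The proof of Lemma 4.2 (b) applies with $R=1$. Now a conditional mean is random only for $k=l=i$, and $\phi$ is the indicator that the first coordinate of the coarse mark equals $i$. Its variance is at most $1/m$, so

$$\sup\Gamma^\zeta\le Ca^4(v+w/m)\le C_H\big(1/v+w/v^{5/2}\big).$$

For suitable arbitrarily large $n=n_H$, this is at most $1$ and $\int|c^\zeta_{ii}|\le2/H$. As in the preceding proof, the stages combine to a nested family with (A′) and (B). Lemma 4.2 (c) holds without change.

In a frozen model with first coordinate $i$ we have $c^\zeta_{ii}=a^2q_b$. By (4.5), $c_{ii}\ge0$ everywhere, and $c_{ii}(h)\ge a^2/C$ for $1<\|h\|\le b/(2\sqrt d)$ once $b$ is large. Hence (3.10) gives $\mathbb E_\vartheta\|X_i\|^2\ge H/C$. Moreover,

$$\tilde\Sigma_{ii}\ge\tfrac12\|X_i\|^2-v\Delta_i^2,\qquad \mathbb E_\vartheta\,v\Delta_i^2\le CHv/w,$$

and the last bound is at most $1$ for large $n_H$. Thus $\mathbb E\sup_{k,l}|\tilde\Sigma_{n_H,kl}-\Sigma_{kl}|\ge8^{-d}(H/C-C)\to\infty$. $\square$

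## 5 Optimal rates of convergence

We now admit arbitrary estimators. For $\alpha>0$ and $2\le r\le\infty$, let $\mathcal F_r$ be the class of nested families of $r$ sets that satisfy (A′) and $\beta(R)\le c(1+R)^{-\alpha}$ for all $R\ge0$. Put

$$\mathcal R_{n,r}=\inf_S\,\sup_{\mathcal F_r}\|S-\Sigma\|_*,\qquad \chi_{n,r}=\min\{r\,w_n^{-1/2},\,w_n^{-1/3}\},$$

where $S$ runs through all estimators based on the sets observed in $W_n$.

**Theorem 5.1** *Let $W_n=nW_1$ for a convex body $W_1$, and let $c$ exceed a constant depending only on $d$ and $\alpha$. There is a constant $C$, independent of $n$ and $r$, such that for all large $n$ and all $2\le r\le\infty$,*

$$C^{-1}\chi_{n,r}^{\alpha/(d+\alpha)}\le\mathcal R_{n,r}\le C\chi_{n,r}^{\alpha/(d+\alpha)}\times\begin{cases}1,&r\le w_n^{1/6},\\ \log w_n,&r>w_n^{1/6}.\end{cases}$$

**Proof** Write $\chi=\chi_{n,r}$ and choose $b=\chi^{-1/(d+\alpha)}$. Then (1.1) holds uniformly in $r$, and $b^d\chi=b^{-\alpha}=\chi^{\alpha/(d+\alpha)}$.

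For the upper bound take $S_{kl}=F_{kl}-v\hat p_k\hat p_l$, where $F_{kl}=\int_V\hat C_{kl}(h)\,dh$. Then

$$\|S-\Sigma\|_*\le\beta(b)+\|F^\circ\|_*+2v\|\Delta\|_* .$$

We have $0\le F_{kl}\le v$. Since $w/\gamma_W\le2^d$ on $V$, we also have $\operatorname{Var}F_{kl}\le C\sigma^2$, as in (3.3). By (1.3), the two random terms are at most $Cr\sigma$, which settles the case $r\le w^{1/6}$.

For larger $r$, notice that (3.6) holds for this $F$ as well. With $\tau=\kappa$ it leaves $N\le2(1+w^{1/3})$ levels. Lemma 3.1 (b) with $J=\lceil2\log_2(2N)\rceil$, together with (3.5), bounds the random terms by $C\kappa\log w$. This proves the upper bound.

For the lower bound use (4.6) with $\nu=\delta_o$, $\nu'=0$, $R=1$, $t=b$ and

$$a^2=\chi/16,\qquad m=\min\{\lfloor r/2\rfloor,\lfloor w^{1/6}\rfloor\}.$$

Then $4am\le1$, $a^4w/m^2\le1$ and $a^2b^d\le b^{-\alpha}$. If $r>2m$, repeat one of the sets. By Lemmas 4.1 and 4.2, $\Gamma_{kl}$ is bounded by a constant depending only on $d$, under $\mathbb P$ and under each $\mathbb P_\vartheta$. The covariances vanish outside $B_{2b}$, and their absolute integrals outside $B_1$ are at most $\bar q\,b^{-\alpha}$. Thus all these models belong to $\mathcal F_r$ if $c$ is large enough.

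By (4.3), the values of $\Sigma_{i,m+j}$ under $\mathbb P$ and under $\mathbb P_{(i,j,\iota)}$ differ by at least $a^2(\bar qb^d-C)$. For large $n$ this is at least $\eta=\bar q\,b^{-\alpha}/32$. If an estimator has finite maximal risk $\mathcal R$ over $\mathcal F_r$, then Lemma 4.2 (c) and the triangle inequality give $\mathcal R\ge8^{-d}(\eta-\mathcal R)$. Hence $\mathcal R\ge\eta/(1+8^d)$. $\square$

Thus the optimal rate is $w^{-\alpha/(2d+2\alpha)}$ for a fixed number of gray levels. It deteriorates until there are about $w^{1/6}$ levels, and from then on it is $w^{-\alpha/(3d+3\alpha)}$ up to a logarithm.

## 6 Example: sets derived from the Boolean model

Consider a stationary Poisson process of germs with intensity $\lambda$. The germs carry independent copies of a compact grain $M_0$, possibly with additional marks. Assume that $\mathbb E|M_0+B_1|<\infty$, so that bounded sets are hit by finitely many grains.

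**Proposition 6.1** *Let $\mathbb E|M_0|^2<\infty$. Let $\Xi_k$, $k\in T$, be jointly stationary RACS such that each $\xi_k(x)$ is determined by the marked grains covering $x$. Then (A′) and (B) hold with $c=4\lambda\,\mathbb E|M_0|^2$.*

**Proof** We use the standard splitting of a Poisson process. Let $Y,Y'\in[0,1]$ be determined by the grains hitting finite sets $A$ and $A'$, respectively. Given the grains that hit both sets, $Y$ and $Y'$ are independent. Their conditional means are constant on the event that no such grain exists. The variances of these means are therefore at most the probability that one exists, and so

$$|\operatorname{Cov}(Y,Y')|\le\lambda\sum_{x\in A}\sum_{x'\in A'}\mathbb E|M_0\cap(M_0+x'-x)| .$$

The right-hand side does not depend on $Y$ and $Y'$, and $\int\mathbb E|M_0\cap(M_0+h)|\,dh=\mathbb E|M_0|^2$. Two-point sets give (A′), and one-point sets give (B). $\square$

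**Remarks**

1. The proposition applies to the whole sequence $\Xi_1\supset\Xi_2\supset\cdots$, where $\Xi_k$ consists of the points covered by at least $k$ grains. For finitely many of these sets, a verification of the conditions was outlined by Böhm, Heinrich, & Schmidt (2004). The proposition also applies to all threshold sets of the image obtained by adding non-negative gray values of the covering grains. Theorems 3.1 (i), (ii) and 3.2 (i) hold for both families.

2. The negative results of Sections 4 and 5 concern the worst case under the stated conditions. A particular model, such as the present one, may admit larger bandwidths.

3. Two questions are left open. We do not know the exact logarithmic factor in Theorem 5.1 for $r>w^{1/6}$. Also, Theorem 3.2 does not decide the boundary case in which $v^{5/2}/w$ is bounded but does not tend to zero.
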